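# THE EXACT ORDER OF ERROR REDUCTION FOR MONOTONE COMBINATIONS OF KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation lowers the bias of a kernel distribution function estimator by combining its values at one point for several bandwidths. The result need not be a distribution function. We determine how much such a method can gain in mean integrated squared error over the empirical distribution function when it must be nondecreasing for every sample. The kernels are symmetric. The combining rule is the same at every point but otherwise arbitrary, and it may use infinitely many kernels and bandwidths. Over a sufficiently large Sobolev class of integer order $\beta\ge4$, the best uniform gain has exact order $n^{-1-3/(2\beta+5)}$. For four derivatives this is $n^{-16/13}$, strictly between the $n^{-4/3}$ of the standard estimator and the $n^{-8/7}$ available without monotonicity. An explicit rule, which uses four bandwidths when $\beta=4$, attains this order.

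*Key Words and Phrases:* Bias Reduction, Distribution Function, Extrapolation, Kernel Method, Minimax Lower Bound, Monotonicity, Polynuclear Growth.

## 1. Introduction

A distribution function is often estimated in order to compute probabilities and quantiles, and for this purpose the estimate should be nondecreasing. Bias reduction tends to destroy that property. This paper measures the conflict for extrapolation methods.

Let $X_1,\dots,X_n$ be a random sample from a distribution function $F$ with density $f$, and let $F_n$ be the empirical distribution function. For a symmetric probability density $K$, the estimator of Nadaraya (1964) is
$$
\hat F_h(x)=\hat F_{K,h}(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\qquad W(t)=\int_{-\infty}^tK(s)\,ds. \tag{1}
$$
Its derivative is denoted by $\hat f_h$. Smoothing affects the mean integrated squared error $MISE(T)=E\int(T-F)^2dx$ only in the second order, so we compare estimators by their gain
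$$
\Gamma_n(T,F)=MISE(F_n)-MISE(T). \tag{2}
$$
Under the usual conditions, (1) has bias of order $h^2$ and saves a variance of order $h/n$. Its best gain is therefore of order $n^{-4/3}$; see Azzalini (1981) and Jones (1990).

Larger gains require a smaller bias. Higher order kernels were studied by Falk (1983), and Golubev and Levit (1996) obtained second order minimax results for unrestricted estimators. Kim *et al.* (2006) reduced the bias by combining three kernel estimators, and Janssen *et al.* (2007) did so with variable bandwidths. To avoid the negative values of higher order kernels, Fauzi and Maesono (2017) adapted the geometric extrapolation of Terrell and Scott (1980) and proposed
$$
[\hat F_h(x)]^{a^2/(a^2-1)}\,[\hat F_{ah}(x)]^{-1/(a^2-1)}. \tag{3}
$$
Its leading bias is of order $h^4$, which suggests a gain of order $n^{-8/7}$. The estimator (3) is nonnegative, but it is not always monotone (Remark 1).

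One can restore monotonicity afterwards by projection or rearrangement (Chernozhukov *et al.*, 2009), operations that use the whole estimated curve. We ask how far one can go by improving the formula (3) itself, with more bandwidths, other symmetric kernels and any combining function. We know of no earlier lower bound for this class, and bounds for unrestricted estimators cannot give the answer.

Section 2 states matching upper and lower bounds. Section 3 compares the resulting order with that of unrestricted estimators, and the proofs are in the appendices.

## 2. MISE Reduction by Monotone Combinations

We use the following assumptions.

- **A1.** The kernel $K$ is a probability density, symmetric about 0.
- **A2.** The kernel $K$ is log-concave.
- **A3.** The number $\beta\ge4$ is an integer, and $F$ belongs to the class $\mathcal F(\beta,M)$ of distribution functions with $\beta$ weak derivatives such that $\int(F^{(\beta)})^2\le M^2$ and $\int F(1-F)\le M$.

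Assumption A2 holds for the Gaussian, Epanechnikov and uniform kernels, and is needed only for the construction.

A *combination estimator* is an estimator, jointly Borel in $x$ and the sample, of the form
$$
T(x)=\Phi_n\big(\hat F_{K,h}(x):\ K\text{ satisfies A1},\ h>0\big). \tag{4}
$$
No continuity is required of $\Phi_n$. We call $T$ *monotone* if it is nondecreasing in $x$ for every sample in $\mathbb R^n$.

*Remark 1.* The estimator (3) has the form (4), but it is not monotone if $K$ has finite variance. By symmetry of the formula we may take $a>1$. Let all observations be 0. If (3) never exceeded 1, we would have $-\log W(at)\ge-a^{-2}\log W(t)$ for all $t>0$. Iteration would give $\limsup_{t\to\infty}t^2\{1-W(t)\}>0$, which is impossible. So (3) exceeds 1 somewhere, although it tends to 1.

We begin with the construction. Put $k_0=\lceil\beta/2\rceil$, and for bandwidths $h$ and $g$ let $c_1,\dots,c_{k_0}$ solve the Vandermonde system
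$$
\sum_kc_k=0,\qquad\sum_kc_k(kg)^{2i}=h^{2i}\quad(1\le i<k_0). \tag{5}
$$
Then $\hat b=\sum_kc_k\hat F_{kg}$ estimates the bias of $\hat F_h$. With a further bandwidth $h_0$, define
$$
\tilde F=\max\big\{\hat F_{h_0},\ \hat F_h-\max(\hat b,\epsilon)\big\},\qquad\epsilon=\frac h{2g}\sum_k|c_k|. \tag{6}
$$
For $\beta=4$ this is
$$
\tilde F=\max\Big\{\hat F_{h_0},\ \hat F_h-\frac{h^2}{3g^2}\max\Big(\hat F_{2g}-\hat F_g,\ \frac hg\Big)\Big\}.
$$
Limiting a high order correction by a safe low order approximation is an idea familiar from the flux-corrected transport of Boris and Book (1973).

**THEOREM 2.1.** *Under A1 and A2, if $0<h_0\le h$ and $g>0$, then $\tilde F$ is a continuous distribution function for every sample.*

**THEOREM 2.2.** *Under A1–A3, there are positive constants $a_1,a_2,c$, depending only on $\beta,M,K$, such that the bandwidths $g=a_2n^{-1/(2\beta+5)}$, $h=a_1g^3$ and $h_0=1/n$ give*
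$$
\inf_{F\in\mathcal F(\beta,M)}\Gamma_n(\tilde F,F)\ge c\,n^{-1-3/(2\beta+5)}
$$
*for all large $n$.*

*Remark 2.* The exponent can be understood informally as follows. A difference of order $h^2$ between $\hat F_h$ and $\hat F_{h_0}$ guarantees only that $\hat f_h$ is at least of order $h$. The slope of $\hat b$ can be of order $h^2/g^3$. Monotonicity thus calls for $g^3\gtrsim h$, and the remaining bias is $h^2g^{\beta-2}\gtrsim h^{(\beta+4)/3}$. Balancing its square against $h/n$ gives the stated order.

We now turn to the converse. Every combination estimator can be written as $T(x)=\Psi(X_1-x,\dots,X_n-x)$ with $\Psi$ symmetric. Since $W(t)+W(-t)=1$, two opposite arguments $c,-c$ can be replaced by any other opposite pair without changing $\Psi$. If $T$ is monotone, these replacements produce an inequality between different samples. For $y\in\mathbb R^n$ with mean $\bar y$, put
$$
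H_y(t)=\sum_{i=1}^n\{I(y_i\le t)+I(y_i\le-t)\}.
$$

**THEOREM 2.3.** *Let $\Psi$ correspond to a monotone combination estimator. Let $y,y'\in\mathbb R^n$ each have distinct nonzero absolute values, and let $\Delta>0$ satisfy $\bar y-\bar y'\le\Delta$. Suppose that*
$$
H_{y'}(t)\ge H_y(s)\quad\text{whenever }|t-s|\le\Delta, \tag{7}
$$
*with strict inequality if also $|t|\le\Delta$. Then $\Psi(y')\ge\Psi(y)$.*

*Remark 3.* As $x$ increases, the upward and downward steps of $H$ move in opposite directions and cancel when they meet. A cancelled pair can be recreated anywhere. These are the moves of the polynuclear growth model (see Prähofer and Spohn, 2002), although we use no result about that model.

Theorem 2.3 leads to the main result. Its proof also uses the Bayesian method of shifting a smooth prior, as in Gill and Levit (1995) and Golubev and Levit (1996).

**THEOREM 2.4.** *For each integer $\beta\ge4$ there are constants $M_0,C,n_0$, depending only on $\beta$, such that for $M\ge M_0$ and $n\ge n_0$ every monotone combination estimator $T$ satisfies*
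$$
\inf_{F\in\mathcal F(\beta,M)}\Gamma_n(T,F)\le C\,n^{-1-3/(2\beta+5)}.
$$

Thus, for $M\ge M_0$, the best uniform gain of a monotone combination estimator has exact order $n^{-1-3/(2\beta+5)}$.

## 3. Comparison of Rates

To see the cost of monotonicity, let $L$ be a signed kernel whose Fourier transform $\varphi_L$ is smooth, even, $[0,1]$-valued, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Splitting $L$ into positive and negative parts shows that $\hat F_{L,h}$ has the form (4). Let $\varphi$ be the characteristic function of $F\in\mathcal F(\beta,M)$. The exact MISE formula (Chacón *et al.*, 2014, Theorem 1) gives
$$
\Gamma_n(\hat F_{L,h},F)=\frac1{2\pi}\int\Big[\frac{\{1-\varphi_L^2(ht)\}\{1-|\varphi(t)|^2\}}n-\{1-\varphi_L(ht)\}^2|\varphi(t)|^2\Big]\frac{dt}{t^2}\ \ge\ \frac h{2\pi n}-2M^2h^{2\beta}.
$$
A gain of order $n^{-1-1/(2\beta-1)}$ is therefore available without monotonicity.

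Table 1: The exponent $\gamma$ in the gain $n^{-\gamma}$

| Estimators | $\beta=4$ | $\beta=5$ | $\beta=6$ | $\beta=8$ |
|---|---|---|---|---|
| standard | 4/3 | 4/3 | 4/3 | 4/3 |
| best monotone combination | 16/13 | 6/5 | 20/17 | 8/7 |
| signed kernel $L$ | 8/7 | 10/9 | 12/11 | 16/15 |

A monotone combination with $\beta$ derivatives has the exponent of the last row with $\beta$ replaced by $(\beta+4)/3$. In particular, it needs eight derivatives to reach $n^{-8/7}$ uniformly. The $L^2$ projection of $\hat F_{L,h}$ onto the distribution functions keeps the gain in the last row. Hence the loss comes from requiring monotonicity and the form (4) together.

## 4. Conclusion

Extrapolation from symmetric kernel estimators can give a true distribution function and still improve on the standard gain by a power of $n$. On the classes considered, it necessarily falls short of unrestricted estimators by another power of $n$. No choice of symmetric kernels, bandwidths or combining function improves the uniform order attained by (6). These results are asymptotic and concern orders only. The optimal constant, data-driven bandwidths and the range $2<\beta<4$ remain open.

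## References

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* Vol. 68, 326-328.

Boris, J. P. and Book, D. L. (1973). Flux-corrected transport I. *J. Comput. Phys.* Vol. 11, 38-69.

Chacón, J. E., Monfort, P., and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.* Vol. 84, 223-230.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* Vol. 96, 559-575.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerl.* Vol. 37, 73-83.

Fauzi, R. R. and Maesono, Y. (2017). Error reduction for kernel distribution function estimators. *Bull. Inform. Cybernet.* Vol. 49, 53-66.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* Vol. 1, 59-79.

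Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* Vol. 5, 1-31.

Janssen, P., Swanepoel, J., and Veraverbeke, N. (2007). Modifying the kernel distribution function estimator towards reduced bias. *Statistics* Vol. 41, 93-103.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statist. Probab. Lett.* Vol. 9, 129-132.

Kim, C., Kim, S., Park, M., and Lee, H. (2006). A bias reducing technique in kernel distribution function estimation. *Comput. Statist.* Vol. 21, 589-601.

Nadaraya, E. A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* Vol. 9, 497-500.

Prähofer, M. and Spohn, H. (2002). Scale invariance of the PNG droplet and the Airy process. *J. Statist. Phys.* Vol. 108, 1071-1106.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* Vol. 8, 1160-1163.

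## A Appendices

Auxiliary notation is local to each appendix.

### A1. Proof of Theorem 2.1

Log-concavity gives $K(t-s)K(0)\le K(t)K(-s)$ for $t\le0\le s$. Integrating over $s$, we get $W(t)\le K(t)/\{2K(0)\}$ for $t\le0$. An observation $X_i\le x$ makes a nonpositive contribution to $\hat F_h(x)-\hat F_{h_0}(x)$. Therefore
$$
\hat F_h-\hat F_{h_0}\le\frac{h\hat f_h}{2K(0)}.
$$
On the open set where $\tilde F>\hat F_{h_0}$, the left side exceeds $\epsilon$. Almost everywhere on that set,
$$
\hat f_h\ge K(0)g^{-1}\sum_k|c_k|\ge|\hat b'|,
$$
and so $\tilde F'\ge0$. On its complement, $\tilde F'=\hat f_{h_0}\ge0$ almost everywhere. Since $\tilde F$ is Lipschitz, it is nondecreasing. Its limits are 0 and 1 because $\hat F_{h_0}\le\tilde F\le\max(\hat F_{h_0},\hat F_h)$. ∎

### A2. Proof of Theorem 2.2

Constants $C$ depend only on $\beta,M,K$, and all remainders are uniform in $F$. By A2, $K$ has all moments. We write $\|\cdot\|$ for the norm of $L^2(dx\times\Pr)$.

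**Properties of the class.** On a unit interval, $F$ is within $M$ of its Taylor polynomial of degree $\beta-1$. That polynomial is thus bounded, and so $f,f',f''$ are bounded by $C$. The mean absolute deviation from the median is $\int\min(F,1-F)\le2M$. This has two consequences.

First, splitting at distance $\alpha^{-1/2}$ from the median gives $\int_{\{f<\alpha\}}f\le C\sqrt\alpha$.

Second, $f$ reaches the value $2a$, where $a=1/(32M)$. As $\int f=1$, it rises from $a$ to $2a$ within a distance $1/a$. So $f\ge a$ and $f'\ge a^2$ at some point. Since $f''$ is bounded, there are $c_0=c_0(\beta,M)>0$ and an interval $I_F$ of length $c_0$ on which $f\ge c_0$ and $f'\ge c_0$.

**Bias.** Put $b=E\hat b$ and $B=E\hat F_h-F-b$. By (5), $\sum|c_k|\le Ch^2/g^2$. Taylor's formula gives
$$
b=\tfrac12h^2f'\int t^2K(t)\,dt+O(h^2g),\qquad\epsilon\le Ca_1h^2.
$$
Fix $a_1$ so small that $b\ge\epsilon$ on $I_F$ for large $n$.

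All Taylor terms of order less than $\beta$ cancel in $B$. The integral remainder and Minkowski's inequality give $\|B\|\le Ch^2g^{\beta-2}$. Hence
$$
\|B\|^2\le\gamma^2h/n,\qquad\gamma^2=Ca_1^3a_2^{2\beta+5}, \tag{8}
$$
and $\gamma$ can be made small by the choice of $a_2$.

**Reduction.** Let $V(t)=W(t)-I(t\ge0)$. For every bandwidth $s$ we have $\int Var(\hat F_s-F_n)\,dx\le sn^{-1}\int V^2$. Since $\hat b=\sum c_k(\hat F_{kg}-F_n)$, it follows that $\|\hat b-b\|=O(h^{3/2}n^{-1/2})$. Also $\|E\hat F_{h_0}-F\|\le h_0\|f\|\int|V|$, so $\|\hat F_{h_0}-F_n\|=O(1/n)$. Thus
$$
T_0=\max\{F_n,\ \hat F_h-\max(b,\epsilon)\}
$$
satisfies $\|\tilde F-T_0\|=o(hn^{-1/2})$.

Fix $x$, and put
$$
V_i=V\Big(\frac{x-X_i}h\Big),\qquad\zeta_i=V_i-EV_i,\qquad\eta_i=2\{I(X_i\le x)-F(x)\}+\zeta_i.
$$
Let $S$ and $\bar\eta$ be the averages of the $\zeta_i$ and the $\eta_i$. Then $T_0=F_n+(S+\mu)_+$, where $\mu=E\hat F_h-F-\max(b,\epsilon)$. We have $\mu\le B$, with equality on $I_F$. In particular $\|T_0-F\|=O(n^{-1/2})$, so the gains of $\tilde F$ and $T_0$ differ by $o(h/n)$. Moreover,
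$$
(T_0-F)^2-(F_n-F)^2=(S+\mu)_+\bar\eta+\mu(S+\mu)_+. \tag{9}
$$
By (8), the integrated expectation of the last term is at most $\|B\|(\|S\|+\|B\|)\le C\gamma h/n$ when $\gamma\le1$.

**The main term.** Put $S_1=S-\zeta_1/n$. By exchangeability and independence,
$$
E(S+\mu)_+\bar\eta=E\big[\eta_1\{(S_1+\mu+\zeta_1/n)_+-(S_1+\mu)_+\}\big].
$$
This is at most $6E|V_1|/n$ in absolute value. Since $|\zeta_1|\le1$, it differs from $n^{-1}E(\eta_1\zeta_1)\Pr(S_1+\mu>0)$ by at most $6n^{-1}E|V_1|\Pr(|S_1+\mu|\le1/n)$.

Let $\psi=\int W(1-W)>0$, and note that $\int\{2I(t\ge0)V+V^2\}\,dt=-\psi$. Because $f'$ is bounded and $EV_1=O(h^2)$, uniformly on $A_n=\{f\ge\sqrt h\}$ we have
$$
E\eta_1\zeta_1\sim-\psi hf,\qquad E\zeta_1^2\sim hf\int V^2,\qquad E|V_1|\sim hf\int|V|.
$$
Since $\int E|V_1|\,dx=h\int|V|$ and $\int_{A_n}f\to1$, the complement of $A_n$ contributes $o(h/n)$.

On $A_n$ we have $nE\zeta_1^2\to\infty$ uniformly. By the Berry–Esseen theorem, $S_1$ is uniformly asymptotically normal there, and $\Pr(|S_1+\mu|\le1/n)\to0$. Consequently
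$$
\int E(S+\mu)_+\bar\eta\,dx=-\frac{\psi h}n\int_{A_n}f\,\Pr(S_1+\mu>0)\,dx+o(h/n).
$$
By (8), $|\mu|\le(\gamma h/n)^{1/2}$ on $I_F$ outside a set of measure at most $\gamma$. For small $\gamma$, the probability is therefore at least $1/4$ on half of $I_F$. Now (9) gives
$$
\Gamma_n(\tilde F,F)\ge\{\psi c_0^2/8-C\gamma-o(1)\}\,h/n.
$$
Taking $a_2$ small completes the proof. ∎

### A3. Proof of Theorem 2.3

Regard samples as multisets. A *chain* is a finite sequence of operations of two kinds:

- replacing an opposite pair by another opposite pair;
- subtracting the same $\delta\ge0$ from all points.

Its *duration* is the sum of the $\delta$'s, which equals the decrease of the mean. The function $\Psi$ does not decrease along a chain. A chain for part of a sample extends to the whole sample, the other points being lowered by its duration. We first construct three chains.

**(a)** *From $m$ opposite pairs and a point $u$, a chain of duration $\delta$ leads to $m$ opposite pairs and the point $u-(2m+1)\delta$.*

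Place the pairs at $\pm(u-2k\delta)$, $1\le k\le m$, and subtract $\delta$. The result consists of the pairs $\pm\{u-(2k-1)\delta\}$ and the stated point.

**(b)** *A chain leads from any $m$ pairs with nonnegative sums to $m$ opposite pairs. Another leads from $m$ opposite pairs to any $m$ pairs with nonpositive sums.*

Apply (a) to the pairs that are already opposite and to one member of another pair. Take the first $\delta$ at which a further pair has sum zero, and repeat. The second assertion follows by reversing the chain and changing all signs.

**(c)** *Suppose that $y$ consists of $m$ pairs with nonnegative sums and single points $u_i$. Suppose that $y'$ consists of $m$ pairs with nonpositive sums and the points $u_i-d_i$, where all $d_i\ge\Delta$. Then a chain leads from $y$ to $y'$.*

Put $D=\bar y-\bar y'\le\Delta$. If $m=0$, all $d_i$ equal $\Delta$ and one subtraction suffices. Otherwise let $s$ be the total duration of the two chains in (b), so that $2ms+\sum d_i=nD$. Between these chains, apply (a) to each single point with $\delta_i=(d_i-D)/(2m)\ge0$. Then $\sum\delta_i=D-s$, and the $i$th single point is lowered in total by $D+2m\delta_i=d_i$.

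It remains to obtain the decomposition in (c) from (7). The function $H_y$ is even, equals $n$ for large $|t|$, and has unit steps upward at the $y_i$ and downward at the $-y_i$. Each $y_i$ is the left endpoint of exactly one component of one level set $\{H_y\ge l\}$. The same holds for $y'$.

By (7), the $\Delta$-neighbourhood of each component of $\{H_y\ge l\}$ lies in a component $J$ of $\{H_{y'}\ge l\}$. We classify the points as follows, for all $l$ and $J$.

- Suppose $J$ contains components of $\{H_y\ge l\}$ and has a finite left endpoint $y_j'$. The first of these components has a left endpoint $y_i\ge y_j'+\Delta$. Match $y_i$ and $y_j'$ as single points. If $J$ is unbounded on the left, so is its first component, and no point is involved.
- A gap between consecutive components inside $J$ has the form $(-y_k,y_i)$, so $y_i+y_k>0$. Its mirror image is also such a gap. Pair $y_i$ with $y_k$.
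- If $J$ contains no component, then $J=[y_j',-y_k']$ with $y_j'+y_k'<0$. Its mirror image is of the same kind. Pair $y_j'$ with $y_k'$.

Every point is now assigned, but some may be paired with themselves. These come from symmetric intervals, and they are positive in $y$ and negative in $y'$. Their numbers in $y$ and $y'$ have the same parity, because the numbers of single points agree. If both are even, pair them arbitrarily within each sample.

Suppose both are odd. Exactly one self-paired point arises at each level $l$ with $H_y(0)<l\le H_{y'}(0)$, and none at other levels. So some self-paired $y_i$ arises at a level $l$, and some self-paired $y_j'$ at level $l\pm1$. Then $H_y(y_i)=l$, while $H_{y'}(t)\le l$ for $t$ slightly larger than $-y_j'$.

If $y_i-y_j'<\Delta$, both $y_i$ and such a $t$ lie in $(0,\Delta)$, which contradicts the strict inequality in (7). Hence $y_i$ and $y_j'$ can be matched as single points, and the other self-paired points can be paired. Now (c) applies. ∎

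### A4. Proof of Theorem 2.4

Truncating $T$, we may assume $0\le\Psi\le1$. Put
$$
g=n^{-1/(2\beta+5)},\qquad d=g^{3/(\beta+2)}\ge g^{1/2},\qquad\delta=\frac1{\sqrt n\log n}\le g^{13/2}.
$$
We must bound the smallest gain by $Cg^3/n$. All constants depend only on $\beta$, and all estimates are uniform in $T$ and in the variables introduced below. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

**Step 1. The prior.** Let $F_0$ have the log-concave density $f_0(u)\propto u^\beta(1-u)^\beta$ on $[0,1]$. With $\ell(u)=\min(u,1-u)$,
$$
f_0\asymp\ell^\beta,\qquad F_0(1-F_0)\asymp\ell^{\beta+1},\qquad|(\log f_0)'|\le\beta/\ell.
$$
Take a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\phi(u-k)=1$. Define
$$
Q_\theta(u)=u+g^\beta\sum_{k=0}^{\lceil1/g\rceil}\sum_{i=0}^2\theta_{ki}\,(u/g-k)^i\,\phi(u/g-k).
$$
Let the $\theta_{ki}$ be independent standard normal variables. The event $\Theta=\{|\theta|^2\le10/g\}$ has a complement of negligible probability. For $|\theta|^2\le11/g$,
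$$
\|Q_\theta'-1\|_\infty\le Cg^{5/2},\qquad\max_{2\le i<\beta}\|Q_\theta^{(i)}\|_\infty\le1,\qquad\|Q_\theta^{(\beta)}\|_2\le C.
$$
By the chain rule, $F_\theta=F_0\circ Q_\theta^{-1}$ then lies in $\mathcal F(\beta,M_0)$ for some $M_0=M_0(\beta)$.

Let $Z_1,\dots,Z_n$ be a sample from $F_0$, independent of $\theta$, and put $X_i=Q_\theta(Z_i)$. Define
$$
U(z,t)=T(Q_\theta(z)+t),\qquad N(z)=\#\{i:Z_i\le z\},
$$
$$
R(z)=U(z,0)-\frac{N(z)}n,\qquad\xi(z)=\frac{N(z)}n-F_0(z),\qquad\|R\|^2=E\int_0^1R^2dz.
$$
Outside the support of $F_\theta$ the empirical distribution function has no error. So, on $\Theta$, the integrated squared error of $T$ minus that of $F_n$ is at least
$$
\int_0^1(R^2+2R\xi)Q_\theta'\,dz\ge\int_0^1\big(\tfrac12R^2+2R\xi-Cg^5\xi^2\big)dz. \tag{10}
$$
It suffices to prove
$$
\Big|E\int_0^1R\xi\,dz\Big|\le C\Big(\frac{g^3}n+\|R\|\sqrt{\frac{g^3}n}\Big). \tag{11}
$$
Indeed, the expectation of the right side of (10) is then at least $-Cg^3/n$. Its integrand is bounded, so the same holds conditionally on $\Theta$. Some $F_\theta$ with $\theta\in\Theta$ therefore has gain at most $Cg^3/n$.

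**Step 2. A coupling.** In Steps 2–5, fix $z$ with $\ell=\ell(z)\ge d$, and fix $z'$ with $|z'-z|\le\delta$. Put $p=F_0(z)$. Call $j$ *typical* if $|j-np|\le\sqrt{np(1-p)}\log n$. Since $np(1-p)\ge cng^3$, Bernstein's inequality shows that $N(z)$ is atypical with negligible probability.

Condition on $N(z)=j$ for a typical $j$. Up to order, the $Z_i$ are then independent, with $j$ drawn from $F_0$ restricted to $(0,z)$ and the others from its restriction to $(z,1)$. In Steps 2–4, also fix $\theta\in\Theta$ and write $Q=Q_\theta$.

We shall choose a small constant $\rho\le1/16$ and then a large constant $A$. The symbol $C_0$ denotes a constant that depends on neither. Put
$$
r=\rho\ell,\qquad\Delta=A\delta/\ell,\qquad\tau=g^3/(\rho r^3).
$$
Then
$$
g=o(r),\quad\tau=o(g/r),\quad\Delta=o(gr),\quad\Delta/\ell=o(\tau),\quad\frac{n\ell^\beta\Delta\tau^2}{\log^2n}\to\infty. \tag{12}
$$
For the last relation, note that $n\ell^\beta\Delta\tau^2\asymp g^{7/2-\beta}\ell^{\beta-7}/\log n$. This is at least $g^{-1/2}/\log n$, because $\ell^{\beta-7}\ge1$ for $\beta\le7$ and $\ell^{\beta-7}\ge g^3$ for $\beta\ge8$.

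For $\zeta$ between $z$ and $z'$, define $\pi_\zeta(u)$ by
$$
\frac{F_0(\pi_\zeta(u))}{F_0(\zeta)}=\frac{F_0(u)}{F_0(z)}\quad(u\le z),\qquad\frac{1-F_0(\pi_\zeta(u))}{1-F_0(\zeta)}=\frac{1-F_0(u)}{1-F_0(z)}\quad(u>z).
$$
The points $\pi_{z'}(Z_i)$ have the law of the sample given $N(z')=j$.

Differentiation gives $\partial_\zeta\pi_\zeta=\alpha(\zeta,\pi_\zeta)$. Here $\alpha(\zeta,v)=f_0(\zeta)F_0(v)/\{F_0(\zeta)f_0(v)\}$ for $v\le\zeta$, and $F_0$ is replaced by $1-F_0$ for $v>\zeta$. Log-concavity and the bounds on $f_0$ give
$$
0\le\alpha\le\min\{1,f_0(\zeta)/f_0(v)\},\qquad1-\alpha\le C_0|v-\zeta|/\ell.
$$
Thus $|\pi_\zeta(u)-u|\le\delta$. By Gronwall's inequality, $|\pi_\zeta(u)-\zeta|=(1+o(1))|u-z|$.

Let $m(u)=\min\{1,f_0(z)/f_0(u)\}$, with $m=1$ outside $(0,1)$. It satisfies $|(\log m)'|\le\beta/\ell$ and $\int m\,dF_0\le f_0(z)$. Put
$$
q(u)=Q(u)-Q(z),\qquad y^0(u)=Q(\pi_{z'}(u))-Q(z'),\qquad\kappa=Q(z')-Q(z).
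$$
Integrating in $\zeta$, and using $|Q''|\le1$, we obtain
$$
|y^0-q+\kappa|\le C_0\delta m,\qquad|y^0-q|\le C_0\delta|u-z|/\ell,\qquad|\kappa|\le2\delta. \tag{13}
$$
Also $|y^0(u)|=(1+o(1))|u-z|$.

Next, let $G(t)=\#\{i:y^0(Z_i)\le t\}$ and $\lambda=nf_0(z')/Q'(z')\asymp n\ell^\beta$. The ratios $j/\{nF_0(z')\}$ and $(n-j)/\{n(1-F_0(z'))\}$ are
$$
1+O\big(\delta/\ell+(n\ell^{\beta+1})^{-1/2}\log n\big)=1+o(\tau)
$$
by (12). Hence the derivative of $EG$ at $|t|\le3r$ differs from $\lambda$ by at most $\lambda\{C_0|t|/\ell+o(\tau)\}$.

Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/n$. Except with negligible probability, the counts in all subintervals of $[-3r,3r]$ of length at most $3\Delta$ are within $C\sqrt{\lambda\Delta}\log n=o(\lambda\Delta\tau)$ of their means. On that event,
$$
|G(t')-G(t)-\lambda(t'-t)|\le\lambda\Delta\{C_0|t|/\ell+o(\tau)\} \tag{14}
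$$
whenever $|t|,|t'|\le3r$ and $|t'-t|\le3\Delta$.

**Step 3. A smooth displacement.** Let
$$
P(u)=\tau+\frac{(u-z)^2}{\tau r^2}\ge\max\Big\{\tau,\frac{|u-z|}r\Big\}.
$$
Put $P_k=P$ if $|kg-z|\le g$. For the other $k$, let $P_k$ be the constant
$$
\sup_{|v-kg|\le g}\big\{\min(1,|v-z|/r)+\rho r\,m(v)\big\}\ge g/r.
$$
Define $\omega(u)=\sum_{k=0}^{\lceil1/g\rceil}\phi(u/g-k)P_k(u)$. Then $\omega(z)=\tau$, and on $[0,1]$,
$$
\max\{\tau,\min(1,|u-z|/r)\}\le\omega\le C/g,\qquad\omega\ge1+\rho rm\ \text{ if }|u-z|\ge r. \tag{15}
$$
For large $n$ we also have
$$
\omega-1\le P\,I(|u-z|\le2g)-\tfrac14I(|u-z|\le r/2)+2\rho rm,
$$
and $\int_{|u-z|\le2g}P\,du\le6\rho r$. Since $f_0(u)\asymp f_0(z)$ for $|u-z|\le\ell/2$, a small $\rho$ gives
$$
\int(\omega+\rho rm-1)\,dF_0\le-c\,rf_0(z)\le-c'g^3. \tag{16}
$$
Fix such a $\rho$, with $\rho<1/(80C_0)$.

In the basis $(u/g-k)^i\phi(u/g-k)$, the function $\omega$ has a bounded number of coefficients of size $O(1/g)$. Its other $O(1/g)$ coefficients are bounded. Therefore, for $\sigma=\pm1$,
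$$
Q_\theta-\sigma\Delta\omega=Q_{\theta-\sigma w},\qquad|w|\le C\delta\ell^{-1}g^{-\beta-1}\le Cg. \tag{17}
$$
The vector $w$ does not depend on $\theta$, $j$ or $z'$.

**Step 4. Comparison.** Put $y^\sigma(u)=q(u)-\sigma\Delta\omega(u)$. We write $y^-,y^0,y^+$ also for the samples obtained by evaluating these functions at the $Z_i$. We claim that, except with negligible conditional probability,
$$
\Psi(y^-)\le\Psi(y^0)\le\Psi(y^+). \tag{18}
$$

Let $(y,y')=(y^0,y^+)$ if $\sigma=1$, and $(y,y')=(y^-,y^0)$ if $\sigma=-1$. Each sample has distinct nonzero absolute values almost surely. We have $y_i-y_i'=D(Z_i)$, where $D=\Delta\omega+\sigma(y^0-q)$. Put
$$
\Delta_\sigma=\Delta-\sigma\kappa,\qquad\nu(t)=\Delta(\tau+|t|/r)/40.
$$
Choose $A$ large. By (13), $\Delta/2\le\Delta_\sigma\le2\Delta$ and
$$
|D-\Delta_\sigma-\Delta(\omega-1)|\le\Delta\rho rm. \tag{19}
$$
Using (12), (13) and (15), we also get
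$$
D(u)\ge\Delta_\sigma\ \text{ if }|u-z|\ge r,\qquad D(u)\ge2\nu(y^0(u))\ \text{ if }|y^0(u)|\le3r,\qquad0<D=o(r). \tag{20}
$$
We check the conditions of Theorem 2.3 with $\Delta_\sigma$ in place of $\Delta$.

*The means.* By (19), $\bar y-\bar y'-\Delta_\sigma$ is at most $\Delta$ times the average of $(\omega+\rho rm-1)(Z_i)$. These terms are bounded by $C/g$. The conditional mean of their average differs from the integral in (16) by $O(|j/n-p|/g)=o(g^3)$. By Hoeffding's inequality, the average is negative except with probability $\exp(-cng^8)$, which is negligible.

*Condition (7) for $|t|>2r$.* Let $|s-t|\le\Delta_\sigma$. A point with $D(Z_i)\ge\Delta_\sigma$ contributes at least as much to $H_{y'}(t)$ as to $H_y(s)$. By (20), every other point has $|y_i|,|y_i'|\le3r/2$, and so contributes exactly 1 to each.

*Condition (7) for $|t|\le2r$.* The function $\nu$ is even and has Lipschitz constant $o(1)$. For $\sigma=1$, (20) gives
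$$
H_{y'}(t)-H_y(s)\ge G(t+\nu(t))-G(s)+G(-t+\nu(t))-G(-s).
$$
For $\sigma=-1$, it gives
$$
H_{y'}(t)-H_y(s)\ge G(t)-G(s-\nu(s))+G(-t)-G(-s-\nu(s)).
$$
Apply (14) to each difference. The terms $\pm\lambda(t-s)$ cancel, and $\nu(s)=\nu(t)+o(\Delta\tau)$. Both right sides are therefore at least
$$
2\lambda\Delta\Big\{\frac\tau{40}+\frac{|t|}{40\rho\ell}-\frac{C_0|t|}\ell-o(\tau)\Big\}>0.
$$
Theorem 2.3 now proves (18).

**Step 5. Averaging over the prior.** Write $E_j$ for expectation over $\theta$ and the sample given $N(z)=j$. Define $\mu_j(z)=E_jR(z)$ and $\eta=\eta(z)=\Delta\tau$. By Step 2, $E_j\Psi(y^0)=\mu_j(z')+j/n$.

By (17) and $\omega(z)=\tau$, the variable $\Psi(y^\sigma)$ is $U(z,\sigma\eta)$ with $\theta$ replaced by $\theta-\sigma w$. Let $\Lambda_\sigma$ be the likelihood ratio of this Gaussian shift. Then $E(\Lambda_\sigma-1)^2\le2|w|^2$, and $E\Lambda_\sigma I(\Lambda_\sigma>2)$ is negligible.

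Up to a negligible term, (18) gives
$$
\mu_j(z')\le E_j[\Lambda_+R(z)]+E_j[\Lambda_+\{U(z,\eta)-U(z,0)\}].
$$
The opposite bound holds with $\Lambda_-$ and $-\eta$. Using the Cauchy–Schwarz inequality and the monotonicity of $U(z,\cdot)$, we conclude that
$$
\sup_{|z'-z|\le\delta}|\mu_j(z')-\mu_j(z)|\le e_j(z) \tag{21}
$$
for typical $j$, where, with $\varepsilon_n$ negligible,
$$
e_j(z)=C\delta\ell^{-1}g^{-\beta-1}\{E_jR^2(z)\}^{1/2}+2E_j\{U(z,\eta)-U(z,-\eta)\}+\varepsilon_n.
$$

**Step 6. Integration by parts.** Let $\chi$ be zero where $\ell\le d$, one where $\ell\ge2d$, and linear in between. Since $d^{\beta+2}=g^3$,
$$
\Big|E\int(1-\chi)R\xi\,dz\Big|\le C\|R\|\sqrt{g^3/n}. \tag{22}
$$
Put $p_j(z)=\Pr(N(z)=j)$ and $a=F_0(1-F_0)/f_0$. Then
$$
(j/n-F_0)p_j=ap_j'/n,\qquad a\le C\ell,\qquad|(a\chi)'|\le C.
$$
Let $\tilde\mu_j(z)$ be the average of $\mu_j$ over $[z-\delta,z+\delta]$. For typical $j$, (21) and the definition of $\delta$ give
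$$
|\tilde\mu_j-\mu_j|\le e_j,\qquad|\tilde\mu_j'|\le e_j/\delta\ \text{ a.e.},\qquad|j/n-F_0|\le C\ell/(n\delta).
$$
For all $j$ we have $|\tilde\mu_j|\le1$ and $|\tilde\mu_j'|\le1/\delta$, so atypical values contribute negligibly.

In $E\int\chi R\xi\,dz=\sum_j\int\chi\mu_j(j/n-F_0)p_j\,dz$, replace $\mu_j$ by $\tilde\mu_j$ and integrate by parts. Up to a negligible term,
$$
\Big|E\int\chi R\xi\,dz\Big|\le\frac Cn\int_{\ell\ge d}\sum_jp_j\Big(|\mu_j|+\frac{\ell e_j}\delta\Big)dz\le\frac Cn\big(g^{-\beta-1}\|R\|+\mathcal J\big), \tag{23}
$$
where
$$
\mathcal J=\frac1\delta\int_{\ell\ge d}\ell\,E\{U(z,\eta)-U(z,-\eta)\}\,dz.
$$

To bound $\mathcal J$, let $Y(z)=E[U(z,0)I(\theta\in\Theta)]$, which is nondecreasing. Consider a dyadic interval $[s,2s]$ with $d/2\le s\le1/4$. On it, $\eta\le\eta_s=C\delta g^3s^{-4}=o(s)$. Since $Q_\theta'\ge1/2$ on $\Theta$, the expectation in $\mathcal J$ is at most $Y(z+2\eta_s)-Y(z-2\eta_s)$ plus a negligible term. Moreover,
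$$
\int_s^{2s}\{Y(z+2\eta_s)-Y(z-2\eta_s)\}\,dz\le4\eta_sY(3s),
$$
$$
Y(3s)\le\frac1s\int_{3s}^{4s}EU(z,0)\,dz\le F_0(4s)+s^{-1/2}\|R\|.
$$
The half $z>1/2$ is treated in the same way, using $1-U$. Summing over the dyadic intervals gives
$$
\mathcal J\le Cg^3\sum_s\big(s^{\beta-2}+s^{-7/2}\|R\|\big)\le C(g^3+\|R\|). \tag{24}
$$
Finally, $g^{-\beta-1}/n=\sqrt{g^3/n}$ by the choice of $g$. Thus (22)–(24) prove (11), and the theorem follows. ∎
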